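# THE EXACT CONVERGENCE LEVEL OF A DERIVATIVE-FREE DESCENT METHOD FOR STRICTLY FEASIBLE LIPSCHITZ MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

### Abstract

Qi and Zhang minimize Peng's merit function $\Psi$, which has two parameters $\alpha,\beta>0$, by a derivative-free method. For $\alpha\beta\le1$ and a monotone complementarity problem, all its cluster points are solutions. We ask how small $\Psi(x^0)$ must be for the method to succeed. Let $\rho$ be the distance by which the bounds $x\ge0$ must be moved to make the problem infeasible, and let $\Psi^*=\frac12\beta\sqrt\alpha\,\rho^2$. Suppose that $\alpha\beta<9$ and that the problem is monotone, Lipschitz and strictly feasible. We prove that every run with $\Psi(x^0)\le\Psi^*$ is bounded and satisfies $\Psi(x^k)=O(k^{-1/2})$, while every higher level set contains an open set of starting points whose runs go to infinity. Level sets below $\Psi^*$ may be unbounded, and the constant 9 is best possible.

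**Keywords:** Complementarity problem, NCP-function, derivative-free descent method, distance to infeasibility.

### 1. Introduction

Given $F:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Its solutions are the zeros of the nonnegative merit function

$$\Psi(x)=\sum_{i=1}^n\phi(x_i,F_i(x)),\qquad \phi(a,b)=\big(\sqrt{a^2+\alpha b^2}-a\big)\big(\sqrt{\beta a^2+b^2}-b\big), \tag{2}$$

where $\alpha,\beta>0$. The function $\phi$ is due to Peng [11]. For $\alpha=\beta=1$ it is half the squared Fischer-Burmeister function.

When $F$ is monotone, such merit functions can be decreased without the Jacobian of $F$. In 1996, Geiger and Kanzow [7] did this in the Fischer-Burmeister case, using the direction with components $-\frac{\partial\phi}{\partial b}(x_i,F_i(x))$. In 1997, Fischer [6] treated locally Lipschitz $F$. In 2000, Qi and Zhang [13] extended the method to $\alpha\beta\le1$. These analyses show that cluster points are solutions. In [7, 13], cluster points exist when all level sets are compact, which is ensured by strong monotonicity or by an $R_0$ condition. Qi [12] studied minimizing and stationary sequences that may be unbounded.

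For a strictly feasible monotone problem, sufficiently low level sets are known to be compact (see [5]). All level sets become compact if a term penalizing positive products is added to the merit function [2, 9, 15]. For the function (2) itself, we know of no result that determines the levels from which the method works.

We determine them here. Put

$$\rho=\inf\{\|w\| : \text{no } x\ge w \text{ satisfies } F(x)\ge0\},\qquad \Psi^*=\tfrac12\beta\sqrt\alpha\,\rho^2, \tag{3}$$

with $\inf\emptyset=\infty$. Thus $\rho$ is a distance to infeasibility in the spirit of Renegar [14], in which only the bounds on $x$ are perturbed. Let $\alpha\beta<9$, let $F$ be monotone and Lipschitz, and let (1) be strictly feasible. Our main result is that

$$\text{the closure of }\Big\{\lim_{k\to\infty}\Psi(x^k) : x^0\in\Re^n\Big\}\text{ is }\{0\}\cup[\Psi^*,\infty).$$

In particular, $\Psi^*$ is the highest level from which every run succeeds. This covers the Geiger-Kanzow direction. It cannot be obtained from compactness, because $\Psi^*$ can exceed, by any factor, the level at which the level sets become unbounded.

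The reason for formula (3) is as follows. If $F_i$ is large and $x_i$ is bounded, the $i$th component of the direction is $O(F_i^{-2})$. The variable $x_i$ can therefore freeze at a positive value, as if its lower bound had been moved. Freezing variables at a vector $w$ costs $\frac12\beta\sqrt\alpha\|w\|^2$ in merit, and a run can escape only if it can afford an infeasible $w$. Liu and Hu [8] recently used a related saturation of the Fischer-Burmeister residual to rule out global exponential stability of a different, primal-dual, flow.

Section 2 finds the exact range of $\alpha\beta$ in which the partial derivatives of $\phi$ agree in sign. Section 3 studies problems with shifted bounds. Convergence up to the level $\Psi^*$ is proved in section 4, and divergence above it in section 5. Section 6 computes $\Psi^*$ in examples and shows that $\alpha\beta<9$ cannot be relaxed.

### 2. Estimates for $\phi$ and Definitions

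Norms are Euclidean, $e=(1,\dots,1)^T$, and $y_\pm=\max\{\pm y,0\}$. The subvector of $y$ with indices in $J$ is $y_J$. The letters $c$ and $C$ denote positive constants that may change from line to line. We write $\phi_a,\phi_b$ for the partial derivatives of $\phi$, and

$$\kappa=\alpha\sqrt\beta,\qquad \nu=\beta\sqrt\alpha,$$

so that $\Psi^*=\frac\nu2\rho^2$.

Let $A=\sqrt{a^2+\alpha b^2}$ and $B=\sqrt{\beta a^2+b^2}$. Away from the origin,

$$\phi_a=\frac{A-a}{AB}\,P,\qquad \phi_b=\frac{B-b}{AB}\,Q, \tag{4}$$

where

$$P=\beta a(A-a)+b(B-b),\qquad Q=\alpha b(B-b)+a(A-a).$$

The first assertion below is given in [13] for $\alpha\beta\le1$.

**Proposition 2.1** *If $\alpha\beta<9$, then $\phi_a\phi_b>0$ wherever $\phi>0$. If $\alpha\beta\ge9$, then $\phi_b=0$ at some point with $a<0<b$. If $\alpha\beta>9$, then $\phi_a\phi_b<0$ at some point with $a<0<b$.*

*Proof.* Where $\phi>0$, both $A-a$ and $B-b$ are positive, so only the signs of $P$ and $Q$ matter. Both are positive if $a,b>0$, and both are negative if $a,b\le0$. Exchanging $(a,\alpha)$ with $(b,\beta)$ leaves $\phi$ unchanged, so it remains to consider $a<0<b$.

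In this case $A-a\ge2|a|$ and $b(B-b)=\beta a^2b/(B+b)\le\beta a^2/2$. Hence $P<0$.

Write $a=-s\sqrt\alpha\,b$ with $s>0$, and put $\omega=(s+\sqrt{1+s^2})^2$, which ranges over $(1,\infty)$. Then $s^2=(\omega-1)^2/(4\omega)$ and

$$\frac{Q}{\alpha b^2}=\sqrt{1+\alpha\beta s^2}-\big(1+s^2+s\sqrt{1+s^2}\big)=\sqrt{1+\alpha\beta s^2}-\frac{\omega+1}2 .$$

So $Q$ has the sign of

$$1+\alpha\beta s^2-\frac{(\omega+1)^2}4=\frac{\omega-1}{4\omega}\Big[(\alpha\beta-9)(\omega-1)-(\omega-3)^2\Big].$$

If $\alpha\beta<9$, the bracket is always negative. In general it is negative near $\omega=1$ and equals $2(\alpha\beta-9)$ at $\omega=3$. This gives the other two assertions. $\square$

**Lemma 2.2** *Let $\mu=\min\{a,b\}$. The following hold with constants depending only on $\alpha$ and $\beta$.*

*(a) $\nabla\phi$ is Lipschitz on $\Re^2$, $\ c\mu^2\le\phi\le C\mu^2$, and $\|\nabla\phi\|\le C|\mu|$.*

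*(b) If $a>0$ and $|b|\le a$, then $|\phi-\frac\kappa2b^2|\le C|b|^3/a$ and $|\phi_b-\kappa b|\le Cb^2/a$.*

*(c) If $b>0$ and $|a|\le b$, then $|\phi-\frac\nu2a^2|\le C|a|^3/b$ and $|\phi_b|\le C|a|^3/b^2$.*

*(d) If $\alpha\beta<9$, then $(a^2+b^2)\phi_a\phi_b\ge c\phi^2$.*

*Proof.* The function $\phi$ is positively homogeneous of degree two and smooth off the origin. Its Hessian is therefore bounded there, and $\nabla\phi$ is Lipschitz. Taylor's formula and the identity $a\phi_a+b\phi_b=2\phi$ give, for $|s|\le1$,

$$\phi(1,s)=\tfrac\kappa2s^2-\tfrac\alpha2s^3+O(s^4),\quad \phi_b(1,s)=\kappa s+O(s^2),\quad \phi_a(1,s)=\tfrac\alpha2s^3+O(s^4),$$

$$\phi(s,1)=\tfrac\nu2s^2-\tfrac\beta2s^3+O(s^4),\quad \phi_a(s,1)=\nu s+O(s^2),\quad \phi_b(s,1)=\tfrac\beta2s^3+O(s^4).$$

Homogeneity now yields (b) and (c).

The inequalities in (a) and (d) need only be checked where $\max\{|a|,|b|\}=1$. On this set $\mu$ and $\phi$ vanish only at $(1,0)$ and $(0,1)$. Near these two points we use the expansions. Elsewhere we use compactness and, for (d), Proposition 2.1. $\square$

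**Definition 2.1** *The function $F$ is monotone if $(x-y)^T(F(x)-F(y))\ge0$ for all $x,y\in\Re^n$. Problem (1) is feasible if $F(z)\ge0$ for some $z\ge0$, and strictly feasible if $F(z)>0$ for some $z\ge0$.*

Every feasible point $z$ gives $\rho\ge\min_iz_i$. Hence $\rho>0$ if $F$ is continuous and (1) is strictly feasible. Also, $\rho=\infty$ if and only if there are feasible points with $\min_iz_i$ arbitrarily large.

We use three standard existence results [3, 4, 5]. For continuous monotone $F$, problem (1) has a solution if $F$ is strongly monotone, or if (1) is strictly feasible, or if $F$ is affine and (1) is feasible.

### 3. Problems with Shifted Bounds

In this section $F$ is continuous and monotone. We measure the infeasibility of the bound $x\ge w$ by

$$h(w)=\inf\{\tfrac12\|F(x)_-\|^2 : x\ge w\}.$$

The next lemma adapts the classical construction of the minimal displacement vector (see Pazy [10]).

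**Lemma 3.3** *For every $w\in\Re^n$ there are $u,v\ge0$ such that $u^Tv=0$, $h(w)=\frac12\|u\|^2$, and*

$$u^TF(x)+v^T(x-w)\le-\|u\|^2\qquad\text{for all }x\in\Re^n, \tag{5}$$

$$h(w')\ge h(w)+v^T(w'-w)\qquad\text{for all }w'\in\Re^n. \tag{6}$$

*Moreover, there are $s_m\to\infty$ and $z^m\in\Re^n$ with*

$$\min\{z^m-w,\ F(z^m)+z^m/s_m\}=0,\qquad z^m/s_m\to u,\qquad F(z^m)/s_m\to v. \tag{7}$$

*In particular, $h$ is convex.*

*Proof.* For $s\ge1$ the map $x\mapsto F(x)+x/s$ is strongly monotone. So there is $z$ with $\min\{z-w,F(z)+z/s\}=0$. Put $u^s=z/s$ and $v^s=(F(z)+u^s)/s$. Then $v^s\ge0$ and $(z-w)^Tv^s=0$. Dividing $(x-z)^T(F(x)-F(z))\ge0$ by $s$, we obtain

$$\|u^s\|^2+(u^s)^TF(x)+(v^s)^T(x-w)\le x^T(F(x)+u^s)/s .$$

The choice $x=w+e$ shows that $(u^s,v^s)$ is bounded. Let $(u,v)$ be its limit along a sequence $s_m\to\infty$. Then (5) and (7) hold and $u,v\ge0$. Also $u^Tv=0$, because $(u^s)^Tv^s=w^Tv^s/s$.

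Since $z\ge w$ and $F(z)\ge-u^s$, we have $h(w)\le\frac12\|u\|^2$. For $x\ge w'$, (5) gives

$$\|u\|^2+v^T(w'-w)\le u^TF(x)_-\le\tfrac12\|u\|^2+\tfrac12\|F(x)_-\|^2 .$$

Thus $h(w')\ge\frac12\|u\|^2+v^T(w'-w)$. This proves both $h(w)=\frac12\|u\|^2$ and (6). A function with a subgradient at every point is convex. $\square$

**Lemma 3.4** *Suppose that (1) is strictly feasible, or that it is feasible and $F$ is affine. Then $\theta(r)=\max\{h(w):\|w\|\le r\}$ is continuous on $[0,\infty)$, and $\theta(r)=0$ if and only if $r\le\rho$.*

*Proof.* The finite convex function $h$ is continuous, and hence so is $\theta$. We have $\theta(0)=0$ by feasibility and $\theta(r)=0$ for $r<\rho$ by (3). Hence $\theta(r)=0$ for $r\le\rho$.

For the converse it suffices to prove the following: if $h(w)=0$ and $0<\tau<1$, then some $x\ge\tau w$ satisfies $F(x)\ge0$.

Let $F$ be affine. By convexity $h(\tau w)=0$. So the set $\{F(x)-y : x\ge\tau w,\ y\ge0\}$ has distance zero from the origin. Being a polyhedron, it contains the origin.

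Now let $\hat z\ge0$ and $F(\hat z)>0$. Apply Lemma 3.3 to $\tilde F=F-(1-\tau)F(\hat z)$ at the point $\tau w$, and put $\sigma=u^TF(\hat z)-v^Tw$. In (5) for $\tilde F$, take first $x=\hat z$, and then points $x\ge w$ with $F(x)_-\to0$. This gives

$$\tau\sigma\le-\|u\|^2,\qquad -(1-\tau)\sigma\le-\|u\|^2 .$$

Therefore $u=0$, which means that $\inf_{x\ge\tau w}\|\tilde F(x)_-\|=0$. Since $F(\hat z)>0$, some $x\ge\tau w$ has $F(x)>0$. $\square$

The last lemma of this section is an estimate of Brøndsted-Rockafellar type (compare [1]).

**Lemma 3.5** *If $F$ is Lipschitz, the vectors of Lemma 3.3 satisfy $F(su)/s\to v$ as $s\to\infty$.*

*Proof.* Let $L>0$ be a Lipschitz constant. Put $y=sv-F(su)$ and $x=su+y/(2L)$. Then

$$(x-su)^T(sv-F(x))=\frac1{2L}\,y^T\big(y+F(su)-F(x)\big)\ge\frac{\|y\|^2}{4L}.$$

Since $u^Tv=0$, the left side equals $s(v^Tx+u^TF(x))-x^TF(x)$. By (5) and monotonicity, this is at most $s\,v^Tw-x^TF(0)$. Hence $\|y\|^2\le C(s+\|y\|)$, and so $y/s\to0$. $\square$

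### 4. The Descent Method up to the Critical Level

In this section and the next, $\alpha\beta<9$ and $F$ is monotone and locally Lipschitz. Let $p(x)$ and $q(x)$ have the components

$$p_i(x)=\phi_a(x_i,F_i(x)),\qquad q_i(x)=\phi_b(x_i,F_i(x)).$$

The following is the method of [13] without its stopping test.

**Algorithm**

**S.1** Take $x^0\in\Re^n$ and $\gamma,\delta\in(0,1)$. Put $k=0$.

**S.2** Put $d^k=-q(x^k)$.

**S.3** Let $\lambda_k$ be the largest $\lambda\in\{1,\gamma,\gamma^2,\dots\}$ with

$$\Psi(x^k+\lambda d^k)\le\Psi(x^k)-\delta\lambda^2\|d^k\|^2. \tag{8}$$

**S.4** Put $x^{k+1}=x^k+\lambda_kd^k$, increase $k$ by one, and return to S.2.

If a solution is reached, the sequence stays there. We write $\Psi_k=\Psi(x^k)$. By Lemma 2.2(a), $\|d^k\|^2\le C\Psi_k$, so the directions are bounded.

**Lemma 4.6** *The algorithm is well defined. With $R_k=1+\|x^k\|^2+\|F(x^k)\|^2$,*

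$$\Psi_k-\Psi_{k+1}\ge c\lambda_k\Psi_k^2/R_k,\qquad \lambda_k\ge c\Psi_k/R_k, \tag{9}$$

*where $c$ depends only on $n,\alpha,\beta,\gamma,\delta$ and a Lipschitz constant of $F$ on the segment $[x^k,x^k+d^k]$. Consequently $\Psi_k\to0$ or $\|x^k\|\to\infty$. If $\{x^k\}$ is bounded, then $\Psi_k=O(k^{-1/2})$.*

*Proof.* Assume $\Psi_k>0$, and write $x,p,q$ for $x^k,p(x^k),q(x^k)$. Lemma 2.2(d) gives $p^Tq\ge c\Psi_k^2/R_k>0$.

For $0<\lambda\le1$, monotonicity gives $q^T(F(x-\lambda q)-F(x))\le0$. Since $\nabla\phi$ is Lipschitz, it follows that

$$\Psi(x-\lambda q)\le\Psi(x)-\lambda p^Tq+\Lambda\lambda^2\|q\|^2, \tag{10}$$

where $\Lambda$ depends only on the Lipschitz constants of $\nabla\phi$ and of $F$ on the segment. Thus S.3 terminates, and

$$\lambda_k\ge\min\Big\{1,\ \frac{\gamma\,p^Tq}{(\Lambda+\delta)\|q\|^2}\Big\}.$$

As $\|q\|^2\le C\Psi_k$ and $\Psi_k\le CR_k$, the second inequality in (9) follows. The first follows from (10) and (8), which give

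$$\lambda_kp^Tq\le\Psi_k-\Psi_{k+1}+\Lambda\lambda_k^2\|q\|^2\le(1+\Lambda/\delta)(\Psi_k-\Psi_{k+1}).$$

By (9), $\Psi_k-\Psi_{k+1}\ge c\Psi_k^3$ whenever $x^k$ lies in a fixed ball. If this happens infinitely often, then $\Psi_k\to0$. If it happens for all $k$, then

$$\Psi_{k+1}^{-2}-\Psi_k^{-2}\ge2(\Psi_k-\Psi_{k+1})/\Psi_k^3\ge2c$$

as long as $\Psi_{k+1}>0$. This gives the rate. $\square$

The next lemma takes the place of compactness of the level sets.

**Lemma 4.7** *Let $0\le\ell<\Psi^*$. On the set $\{x:\Psi(x)\le\ell\}$ we have $x^Tq(x)\ge-C$. If (1) is strictly feasible, then $x^Tq(x)\ge c\|x\|-C$ on this set.*

*Proof.* Choose $0<r_1<r_2<r_3<\rho$ with $\ell<\frac\nu2r_1^2$. By Lemma 2.2(a) there is $D$ such that $|\min\{x_i,F_i(x)\}|\le D$ on the level set. By Lemma 2.2(c) there is $N>D$ such that

$$\tfrac\nu2a^2\le\phi(a,b)+\tfrac1n\big(\tfrac\nu2r_1^2-\ell\big)\qquad\text{for }|a|\le D,\ b>N.$$

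Let $\Psi(x)\le\ell$ and $H=\{i:F_i(x)>N\}$. Then $|x_i|\le D$ for $i\in H$, and summing the last inequality gives $\|x_H\|\le r_1$. Therefore

$$\sum_{i\in H}x_iF_i(x)\le r_1\|F(x)_+\|,\qquad \sum_{i\in H}|x_iq_i(x)|\le C.$$

For $i\notin H$ we have $|F_i(x)|\le N$ and $|x_i(q_i(x)-\kappa F_i(x))|\le C$. Indeed, this follows from Lemma 2.2(b) if $x_i>N$, and otherwise both factors are bounded. Summing over all indices,

$$x^Tq(x)\ge\kappa\big(x^TF(x)-r_1\|F(x)_+\|\big)-C. \tag{11}$$

The vectors $x_-$ and $F(x)_-$ are bounded on the level set. So for each fixed $z$, monotonicity gives a constant $C_z$ with

$$x^TF(x)\ge z^TF(x)+x^TF(z)-z^TF(z)\ge z^TF(x)_++x_+^TF(z)-C_z. \tag{12}$$

Take a finite set $W$ of vectors of norm $r_3$ such that $\max_{w\in W}w^Ty\ge r_2\|y\|$ for all $y$. Since $r_3<\rho$, each $w\in W$ admits a point $z\ge w$ with $F(z)\ge0$. Using these finitely many points in (12), we get

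$$x^TF(x)\ge r_2\|F(x)_+\|-C. \tag{13}$$

Together with (11), this proves the first assertion.

A strictly feasible $z$ in (12) gives $x^TF(x)\ge c\|x\|-C$. Add $1-r_1/r_2$ times this inequality to $r_1/r_2$ times (13), and insert the result in (11). This proves the second assertion. $\square$

**Theorem 4.8** *Let $\alpha\beta<9$, let $F$ be monotone and locally Lipschitz, and let $\Psi(x^0)\le\Psi^*$.*

*(a) If (1) is strictly feasible, then $\{x^k\}$ is bounded, $\Psi(x^k)=O(k^{-1/2})$, and the distance from $x^k$ to the solution set tends to zero.*

*(b) If $F$ is Lipschitz on $\Re^n$, then $\Psi(x^k)\to0$, with or without strict feasibility.*

*Proof.* We may assume $\Psi_0>0$. Then $\Psi_1<\Psi^*$ by (9), so Lemma 4.7 applies to all $x^k$ with $k\ge1$. As $\lambda_k\le1$ and the directions are bounded,

$$\|x^{k+1}\|^2\le\|x^k\|^2+\lambda_k\big(C-2(x^k)^Tq(x^k)\big). \tag{14}$$

(a) By (14) and Lemma 4.7, the norm decreases whenever $x^k$ lies outside a fixed ball. The steps are bounded, so $\{x^k\}$ is bounded. Lemma 4.6 gives the rate, and every cluster point is a zero of $\Psi$.

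(b) Put $T_k=1+\lambda_0+\dots+\lambda_{k-1}$. By (14) and Lemma 4.7, $\|x^k\|^2\le CT_k$. Since $F$ is Lipschitz, $R_k\le CT_k$, and (9) holds with one constant for all $k$.

Suppose that $\inf_k\Psi_k>0$. Then (9) gives $\sum_k\lambda_k/T_k<\infty$. Since $\ln(T_{k+1}/T_k)\le\lambda_k/T_k$, the sequence $\{T_k\}$ is bounded, and hence so is $\{x^k\}$. This contradicts Lemma 4.6. $\square$

The theorem shows how to use the two parameters: take $\beta$ large and then $\alpha<9/\beta$.

**Corollary 4.9** *Let $F$ be monotone and locally Lipschitz, let (1) be strictly feasible, and let $x^0\ge0$. The conclusions of Theorem 4.8(a) hold if $\alpha\beta<9$ and*

$$\beta\rho^2\ge2\sqrt\beta\,\sum_{i=1}^nx_i^0|F_i(x^0)|+4\|F(x^0)_-\|^2 .$$

*The displayed inequality holds for all sufficiently large $\beta$.*

*Proof.* For $a\ge0$ we have $A-a\le\sqrt\alpha|b|$ and $B-b\le\sqrt\beta a+2b_-$. Hence $\phi(a,b)\le\sqrt\alpha(\sqrt\beta\,a|b|+2b_-^2)$, and the inequality implies $\Psi(x^0)\le\Psi^*$. It holds for large $\beta$ because $\rho>0$. $\square$

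### 5. An Escape Property Above the Critical Level

We now show that $\Psi^*$ cannot be replaced by a larger number. We start the method far away, with some variables frozen at an infeasible bound $w$. These variables, and the violation of $F\ge0$ that they force through (5), use up almost the whole merit value. This determines the direction, and moving in that direction keeps the variables frozen.

**Theorem 5.10** *Let $\alpha\beta<9$ and let $F$ be monotone and Lipschitz on $\Re^n$. Suppose that (1) is strictly feasible, or that it is feasible and $F$ is affine. For every real $E>\Psi^*$ and every $\epsilon>0$ there is a nonempty open set of starting points for which*

$$\|x^k\|\to\infty\qquad\text{and}\qquad|\Psi(x^k)-E|<\epsilon\quad\text{for all }k.$$

*Proof.* **Step 1: choice of the bound.** By Lemma 3.4, the function $\frac\nu2r^2+\kappa\theta(r)$ is continuous, equals $\Psi^*$ at $r=\rho$, and tends to infinity. So it equals $E$ at some $r>\rho$. Let $w$ maximize $h$ over the ball of radius $r$. Then $h(w)>0$. Take $u,v,s_m,z^m$ from Lemma 3.3, and note that $u\ne0$.

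Since $h(0)=0$, (6) with $w'=0$ shows that $v\ne0$. With $w'=rv/\|v\|$, (6) and the maximality of $w$ give $v^Tw\ge r\|v\|$. Hence $w=rv/\|v\|$.

Let $I=\{i:u_i>0\}$ and $J=\{j:v_j>0\}$. These sets are nonempty and disjoint, $w$ vanishes outside $J$, and

$$E=\tfrac\nu2\|w\|^2+\tfrac\kappa2\|u\|^2. \tag{15}$$

From (7) we read off the behavior of $z^m$.

- For $j\in J$, $F_j(z^m)\to\infty$, and so $z_j^m=w_j$ for large $m$.
- For $i\in I$, $z_i^m\to\infty$, and so $F_i(z^m)\to-u_i$.
- For every other $i$, $|\min\{z_i^m,F_i(z^m)\}|\le z_i^m/s_m\to0$.

By Lemma 2.2 and (15), it follows that $\Psi(z^m)\to E$.

**Step 2: the direction near the ray through $u$.** Let $L$ be a Lipschitz constant of $F$. Decreasing $\epsilon$, we may assume

$$\epsilon<E,\qquad \epsilon<\min_{i\in I}u_i,\qquad 4L\epsilon\le\min_{j\in J}v_j.$$

For $s>0$ and $0<\zeta<\epsilon$ define the open set

$$U(s,\zeta)=\{x:\ \|x-su\|<\epsilon s,\ \ \|x_J-w_J\|<\zeta,\ \ \Psi(x)<E+\zeta\}.$$

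By Lemma 3.5, for all large $s$ every $x\in U(s,\zeta)$ satisfies

$$F_j(x)\ge F_j(su)-L\epsilon s\ge\tfrac12sv_j\qquad(j\in J).$$

Lemma 2.2(c) then gives constants $K$ and $\bar s$, independent of $\zeta$, such that

$$\|q_J(x)\|\le K/s^2\qquad\text{for }s\ge\bar s,\ x\in U(s,\zeta). \tag{16}$$

We claim that there is $\zeta\in(0,\epsilon)$ such that

$$\|q(x)+\kappa u\|\le\kappa\epsilon\quad\text{and}\quad\Psi(x)>E-\epsilon\qquad\text{for }s\ge1/\zeta,\ x\in U(s,\zeta). \tag{17}$$

It suffices to show that $q(x)\to-\kappa u$ and $\Psi(x)\to E$ along every sequence of points $x\in U(s,\zeta)$ with $\zeta\to0$ and $s\to\infty$.

Along such a sequence, $x_J\to w_J$, $F_j(x)\to\infty$ for $j\in J$, and $x_i\to\infty$ for $i\in I$. By Lemma 2.2(a), $F_I(x)$ stays bounded. Let $\Sigma(x)\ge0$ be the sum of the terms of $\Psi(x)$ with indices outside $I\cup J$. Parts (b) and (c) of Lemma 2.2 give

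$$\Psi(x)=\tfrac\nu2\|w\|^2+\tfrac\kappa2\|F_I(x)\|^2+\Sigma(x)+o(1).$$

By (5), $u^TF(x)\le-\|u\|^2+o(1)$. Hence

$$\|F_I(x)\|^2=\|F_I(x)+u_I\|^2-2u^TF(x)-\|u\|^2\ge\|F_I(x)+u_I\|^2+\|u\|^2-o(1).$$

With (15), we obtain

$$E+\zeta>\Psi(x)\ge E+\tfrac\kappa2\|F_I(x)+u_I\|^2+\Sigma(x)-o(1).$$

Thus $\Psi(x)\to E$, $F_I(x)\to-u_I$ and $\Sigma(x)\to0$. Now $q_I(x)\to-\kappa u_I$ by Lemma 2.2(b), and $q_J(x)\to0$ by (16). The remaining components of $q(x)$ tend to zero by Lemma 2.2(a). This proves the claim, and we fix such a $\zeta$.

**Step 3: invariance.** By Step 1 we can take $s=s_m$ so large that $z^m\in U(s,\zeta/2)$ and

$$s\ge\max\{\bar s,\ 1/\zeta,\ \kappa,\ 4K/(\kappa\zeta)\}.$$

Let $x^0$ be any point of the nonempty open set $U(s,\zeta/2)$. Put $t_0=s$ and $t_{k+1}=t_k+\kappa\lambda_k$, so that $t_k\le t_{k+1}\le2t_k$. We prove by induction that $x^k\in U(t_k,\zeta)$.

Suppose this holds up to the index $k$. By (17),

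$$\|x^{k+1}-t_{k+1}u\|\le\|x^k-t_ku\|+\lambda_k\|q(x^k)+\kappa u\|<\epsilon t_{k+1}.$$

By (16),

$$\|x_J^{k+1}-x_J^0\|\le K\sum_{i=0}^k\frac{\lambda_i}{t_i^2}\le\frac{2K}\kappa\sum_{i=0}^k\Big(\frac1{t_i}-\frac1{t_{i+1}}\Big)\le\frac{2K}{\kappa s}\le\frac\zeta2 .$$

Finally, $\Psi_{k+1}\le\Psi_0<E+\zeta$. This completes the induction.

By (17), $0<E-\epsilon<\Psi_k<E+\epsilon$ for all $k$. Lemma 4.6 then gives $\|x^k\|\to\infty$. $\square$

**Theorem 5.11** *Under the assumptions of Theorem 5.10, the set of limits $\lim_k\Psi(x^k)$, taken over all starting points, has closure*

$$\{0\}\cup[\Psi^*,\infty),$$

*where the interval is empty if $\rho=\infty$. In particular, $\Psi(x^k)\to0$ from every starting point if and only if for every $r>0$ there is $x\ge re$ with $F(x)\ge0$.*

*Proof.* The problem has a solution, so $0$ is a limit. If a run has limit less than $\Psi^*$, then Theorem 4.8(b), applied from a late iterate, shows that the limit is $0$. By Theorem 5.10 the limits are dense in $[\Psi^*,\infty)$. The last condition in the statement says that $\rho=\infty$. $\square$

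**Remarks.** The induction in Step 3 uses only that $0\le\lambda_k\le1$ and that $\Psi_k$ does not increase. So no other line search with these two properties drives $\Psi$ to zero from those starting points.

Theorem 4.8 also covers two cases in which we have not proved that $\Psi^*$ is sharp. These are strictly feasible problems where $F$ is only locally Lipschitz, and nonlinear Lipschitz problems with no strictly feasible point. When there are several solutions, we do not claim that a successful run converges to a single one.

### 6. Examples

**Problem 1.** Let $F(x)=(1+x_2,\ 1-x_1+\psi(x_2))$, where $\psi$ is nondecreasing and Lipschitz with $\psi(0)=0$. This problem is monotone and strictly feasible, and its only solution is $0$. Directly from (3),

$$\rho=1+\sup\psi .$$

So for $\alpha\beta<9$ the method converges from every point if $\psi=\operatorname{arsinh}$, but not if $\psi=\arctan$, although both maps have the same linear part at infinity.

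For $\psi=0$ we have $\Psi^*=\nu/2$. Fix $x_1=\kappa/(\kappa+\nu)$ and let $x_2\to\infty$. By Lemma 2.2,

$$\Psi(x)\to\tfrac\nu2x_1^2+\tfrac\kappa2(1-x_1)^2=\frac{\Psi^*}{1+\sqrt{\beta/\alpha}} .$$

Every level set above this value is unbounded, yet all runs starting at levels up to $\Psi^*$ converge.

**Problem 2.** Minimize a convex function $f$, with Lipschitz gradient on $\Re^l$, over $X=\{\xi\ge0:G\xi\le g\}$. Assume that $X$ is bounded and contains a point with $G\xi<g$. The optimality conditions form problem (1) with the monotone Lipschitz map

$$F(\xi,y)=(\nabla f(\xi)+G^Ty,\ g-G\xi).$$

Since $X$ is nonempty and bounded, a theorem of the alternative gives $\bar y>0$ with $G^T\bar y>0$. For any $\xi$, large multiples of $\bar y$ make the first block of $F$ positive and satisfy any given lower bound on $y$. Hence (1) is strictly feasible, and only the bounds on $\xi$ matter in (3).

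In (3) we may also restrict to $w\ge0$, since $w$ can be replaced by $w_+$. Thus $\rho$ is the distance from $0$ to the complement of the closed convex set $X-\Re^l_+$. In terms of the support function,

$$\rho=\min_{v\ge0,\ \|v\|=1}\ \max_{\xi\in X}v^T\xi .$$

The critical level is therefore finite and does not depend on $f$. For $\alpha\beta<9$, the method diverges from an open set on every such program, even when $f$ is strongly convex.

The table lists exact values for the Fischer-Burmeister case $\alpha=\beta=1$.

| Problem | $\rho$ | $\Psi^*$ |
|---|---|---|
| 1, $\psi=0$ | $1$ | $1/2$ |
| 1, $\psi=\arctan$ | $1+\pi/2$ | $(1+\pi/2)^2/2$ |
| 1, $\psi=\operatorname{arsinh}$ | $\infty$ | $\infty$ |
| 2, $X=[0,1]^l$ | $1$ | $1/2$ |
| 2, $X=\{\xi\ge0:e^T\xi\le1\}$ | $1/\sqrt l$ | $1/(2l)$ |

**Problem 3.** Let $\alpha\beta\ge9$. By Proposition 2.1 there are $a<0<b$ with $\phi_b(a,b)=0$. Take $n=1$ and $F(x)=x+b-a$. This problem is strongly monotone and $\Psi^*=\infty$. Yet at $x^0=a$, which is not a solution, the direction is zero and the method never moves. So Theorem 4.8 fails for every pair of parameters with $\alpha\beta\ge9$.

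**Problem 4.** Let $\alpha\beta>9$, and take $a<0<b$ with $\phi_a\phi_b<0$ at $(a,b)$. Let $F(x)=\tau(x_2,-x_1)+\eta x$ with $\tau>0$, and let $\bar x=(a,b/\tau)$. For $\eta=0$ the Jacobian is skew-symmetric and $F(\bar x)=(b,\tau|a|)$. By Lemma 2.2(a),

$$-\nabla\Psi(\bar x)^Tq(\bar x)=-p(\bar x)^Tq(\bar x)=-\phi_a(a,b)\phi_b(a,b)+O(\tau^2),$$

which is positive for small $\tau$. The left side remains positive for small $\eta>0$, and then $F$ is strongly monotone. By homogeneity, $-q$ is an ascent direction at every positive multiple of $\bar x$, hence arbitrarily close to the solution $0$.

Qi and Zhang [13, Theorem 5.11] show that $-q$ is a descent direction near a strictly complementary solution, for all $\alpha$ and $\beta$. By (10), strict complementarity is unnecessary when $\alpha\beta<9$. This example shows that it cannot be dropped when $\alpha\beta>9$.
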